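# A SHORT PROOF OF THE EQUIVALENT KERNEL THEOREM FOR CUBIC LEAST SQUARES SPLINES WITH EQUALLY SPACED KNOTS

Claude

*Autonomous unpublished manuscript*

*AMS subject classification.* Primary 62G08; secondary 41A15.

*Key words and phrases.* Regression spline, equivalent kernel, reproducing property, boundary error.

## Abstract

Consider the cubic least squares spline on $[0,1]$ with $n$ equally spaced design points and knot spacing $h$, where $nh$ is large. Huang and Studden (1992) approximated its weight function by the spline projection kernels of the interval and of the line. We prove both approximations from the reproducing property, without estimating the inverse of any finite Gram matrix. After scaling by $h$, the error is $O(1/(nh))$ for the first kernel and $O(1/(nh)+\rho^{(d(s)+d(t))/h})$ for the second, uniformly in $s,t\in[0,1]$. Here $\rho=0.535\ldots$ and $d$ is the distance to the boundary. The original statement has $\rho^{1/(2h)}$ as its last term. We recover it at every fixed interior $t$ when $h\log n\to0$, and we show that it is false if $h$ may tend to zero arbitrarily slowly.

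## 1. Introduction

Let responses $Y_i=g(t_i)+\varepsilon_i$, $i=1,\ldots,n$, be recorded at points $t_i$ of $I=[0,1]$. The least squares fit to these data by a cubic spline with knots $h$ apart is linear in the responses:

$$\hat g(s)=\frac1n\sum_{i=1}^nK_h^{LSS}(s,t_i)Y_i. \tag{1.1}$$

An equivalent kernel is an approximation to the weight function $K_h^{LSS}$ that does not involve the individual design points. Silverman (1984) obtained one for smoothing splines. For (1.1) with a uniform design, Huang and Studden (1992) identified two: the kernel $K_h^I$ of the $L_2$ projection onto splines on $I$, and, in the interior, the corresponding kernel $K_h^R$ on the line. These are Theorems 3.2 and 3.1 of their report, which we call [HS].

The proof in [HS] compares four inverse matrices entry by entry: those of the empirical, interval, circulant and bi-infinite Gram matrices. It needs an explicit formula for the circulant inverse, the maximum norm bound of de Boor (1976), and a Neumann series. Maximum norms of inverse Gram matrices also underlie the local asymptotics of Zhou, Shen and Wolfe (1998). Schwarz and Krivobokova (2016) derived the kernel on the line for every degree by Fourier analysis of periodic splines, and they left the boundary behavior open.

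The proof given here uses none of these tools. Each kernel reproduces splines for its own inner product. Pairing two kernels in both inner products therefore writes their difference as a quadrature error, plus an integral over the complement of $I$ if one of them is $K_h^R$. The quadrature error is bounded by the equivalence of norms on polynomials of fixed degree, and the integral by the decay of $K_h^R$.

The ingredients are classical. The pairing is the identity $G^{-1}-H^{-1}=G^{-1}(H-G)H^{-1}$, which [HS] uses entrywise, read here as a statement about functions. Lubinsky (2009) compared polynomial kernels for two measures through their reproducing property. The comparison of empirical and integral norms is standard in spline regression; see J. Z. Huang (2003). Our contribution is to see that these suffice, and to find the correct boundary term.

That term differs from the one printed in Theorem 3.1 of [HS], which cannot be proved as it stands because it fails for very slowly decreasing $h$. Our bound implies the printed one at every fixed interior point when $h\log n\to0$, and so for all the usual rates $h\asymp n^{-a}$, $0<a<1$. With no such restriction, it implies the printed bound at exactly those points where that bound is valid.

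Section 2 constructs the kernel on the line and section 3 states the theorems. Section 4 shows that the boundary term is attained, and section 5 contains remarks. The proof of the main theorems is Appendix A. Appendix B serves only section 4.

## 2. The projection kernel on the line

Let $N_i(x)=N_0(x-i)$ be the normalized cubic B-spline with integer knots and support $[i-2,i+2]$. We use the following textbook facts (Schumaker, 1981, Chapter 4). The $N_i$ are twice continuously differentiable and nonnegative, and they sum to one. On a cell $[j,j+1]$, the functions $N_{j-1},\ldots,N_{j+2}$ form a basis of the cubic polynomials, and the other $N_i$ vanish.

The matrix $M=(\int_R N_iN_j)$ has entries $a_{i-j}$, where

$$5040\,(a_0,\,a_{\pm1},\,a_{\pm2},\,a_{\pm3})=(2416,\ 1191,\ 120,\ 1)$$

and all other $a_j$ are zero. Thus

$$a(z)=\sum_ja_jz^j=\frac{q(z+z^{-1})}{5040},\qquad q(u)=u^3+120u^2+1188u+2176.$$

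Since $q(-2)=272$, $q(-3)=-335$ and $q(-10)=1296$, the roots of $q$ satisfy $u_3<-10<u_2<-3<u_1<-2$. Write $u_\ell=r_\ell+r_\ell^{-1}$ with $-1<r_1<r_2<r_3<0$, and put

$$\rho=|r_1|=0.535\ldots .$$

The next two statements are in section 2 of [HS], apart from the explicit rate in (2.2). They belong to the theory of cardinal splines (Schoenberg, 1973). We include their proofs.

**Lemma 2.1.** The inverse of $M$ on $\ell_2$ has entries $b_{i-j}$, where $b_j=\sum_{\ell=1}^3c_\ell r_\ell^{|j|}$ with nonzero constants $c_\ell$.

*Proof.* For $|z|=1$, partial fractions and the geometric series give

$$\frac1{a(z)}=\sum_{\ell=1}^3\frac{5040}{q'(u_\ell)}\,\frac1{z+z^{-1}-u_\ell},\qquad \frac1{z+z^{-1}-u_\ell}=\frac{r_\ell}{r_\ell^2-1}\sum_{j\in Z}r_\ell^{|j|}z^j.$$

So $1/a(z)=\sum b_jz^j$ with $b_j$ of the stated form. Comparing coefficients in $a(z)\sum b_jz^j=1$ shows that the bounded operator $(b_{i-j})$ inverts $M$. □

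The spline projection kernel on the line and its scaled version are

$$K(x,y)=\sum_{i,j\in Z}b_{i-j}N_i(x)N_j(y),\qquad K_h^R(s,t)=\frac1hK\Big(\frac sh,\frac th\Big). \tag{2.1}$$

Clearly $K(x,y)=K(y,x)=K(x+1,y+1)$. We write $K_y=K(\cdot,y)$.

**Proposition 2.1.** There is an absolute constant $C$ such that

$$|K(x,y)|\le C\rho^{|x-y|}. \tag{2.2}$$

If $f=\sum\theta_iN_i$ with bounded coefficients, then

$$\int_RK_y\,f=f(y). \tag{2.3}$$

*Proof.* By (2.1), $K(x,y)$ is a convex combination of numbers $b_{i-j}$ with $|i-j|\ge|x-y|-4$. This gives (2.2). Next, $\int K_yN_m=\sum_j(MM^{-1})_{mj}N_j(y)=N_m(y)$, and (2.3) follows by dominated convergence. □

## 3. Equivalent kernels for the least squares spline

We make the following assumptions.

(3.1) The design points lie in $I$, and their empirical distribution function satisfies $|F_n(t)-t|\le A/n$ on $I$ for a constant $A$. The usual equally spaced designs $i/n$, $(i-\frac12)/n$, $(i-1)/(n-1)$ and $i/(n+1)$ all satisfy this with $A=1$.

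(3.2) The knots are the multiples of $h=1/k$, where $k$ is a positive integer.

(3.3) In asymptotic statements, $h\to0$ and $nh\to\infty$ as $n\to\infty$.

Let $N_I(t)=(N_{-1}(t/h),\ldots,N_{k+1}(t/h))^T$, and define

$$M_I=\int_0^1N_I(t)N_I(t)^Tdt,\qquad M_I(n)=\frac1n\sum_{i=1}^nN_I(t_i)N_I(t_i)^T.$$

The projection kernel of the interval and the weight function in (1.1) are

$$K_h^I(s,t)=N_I(s)^TM_I^{-1}N_I(t),\qquad K_h^{LSS}(s,t)=N_I(s)^TM_I(n)^{-1}N_I(t).$$

Finally, let $d(t)=\min(t,1-t)$. From now on $C$ and $C_0$ denote constants that depend only on $A$, and $C$ may change from line to line.

**Theorem 3.1.** Assume (3.1) and (3.2). If $nh\ge C_0$, then $M_I(n)$ is invertible, and for all $s,t\in I$,

$$h\,|K_h^{LSS}(s,t)-K_h^R(s,t)|\le C\Big(\frac1{nh}+\rho^{(d(s)+d(t))/h}\Big).$$

**Theorem 3.2.** Under the same conditions, for all $s,t\in I$,

$$h\,|K_h^{LSS}(s,t)-K_h^I(s,t)|\le\frac C{nh}.$$

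Both proofs are in Appendix A.

Theorem 3.2 is Theorem 3.2 of [HS], with uniformity in $t$. To compare the first theorem, fix $t\in(0,1)$ and let $w=t/h-[t/h]$. Theorem 3.1 of [HS] asserts that, for $t+hx\in I$,

$$|hK_h^{LSS}(t+hx,t)-K(w+x,w)|=O\Big(\frac1{nh}+\rho^{1/(2h)}\Big). \tag{3.4}$$

**Corollary 3.1.** Assume (3.1)–(3.3) and fix $t\in(0,1)$. Then (3.4) holds

(a) uniformly in $x$, if $nh\,\rho^{d(t)/h}=O(1)$, and in particular if $h\log n\to0$;

(b) uniformly in $x$, with no further condition on $h$, if $t=\frac12$;

(c) uniformly for bounded $x$, with no further condition on $h$, if $\frac14\le t\le\frac34$.

*Proof.* Since $K(w+x,w)=hK_h^R(t+hx,t)$, we may apply Theorem 3.1 with $s=t+hx$. Use $d(s)\ge0$ for (a) and (b), and $d(s)\ge d(t)-h|x|$ for (c). □

## 4. Sharpness of the boundary term

The exponent in Theorem 3.1 is attained both at $s=t$ and in the maximum over $s$.

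**Theorem 4.1.** Assume (3.1) and (3.2) with $k=[\log_3n]$, so that (3.3) holds. For each $t\in(0,1)$ there is a $c>0$ such that, for infinitely many $n$,

$$h\,|K_h^{LSS}(t,t)-K_h^R(t,t)|\ge c\rho^{2d(t)/h},$$

$$\max_{s\in I}\,h\,|K_h^{LSS}(s,t)-K_h^R(s,t)|\ge c\rho^{d(t)/h}.$$

The proof is in Appendix B.

For this choice of $k$ we have $1/(nh)\le k3^{-k}=o(\rho^k)$, so the right side of (3.4) is $O(\rho^{k/2})$. Hence (3.4) fails at $x=0$ for every $t$ outside $[\frac14,\frac34]$, and it fails to hold uniformly in $x$ for every $t\ne\frac12$. Parts (b) and (c) of Corollary 3.1 thus list all the points at which (3.4) follows from (3.1)–(3.3) alone.

## 5. Some remarks

1. *The printed exponent.* Lemma A.3 of [HS] concerns columns of $M_I^{-1}$ at a fixed distance from the middle column. Proposition A.1 there applies it to columns with index near $t/h$. These are about $d(t)/h$ from the nearer end, which equals $1/(2h)$ only when $t=\frac12$. The qualitative conclusion of [HS], that the scaled error tends to zero at each interior point, is unaffected.

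2. *Other designs.* Assumption (3.1) is used only in the proof of (A.2). For an arbitrary design in $I$, put $\Delta=\sup_I|F_n(t)-t|$. The same proof gives Theorems 3.1 and 3.2 with $\Delta/h$ in place of $1/(nh)$ and with absolute constants, provided $\Delta/h$ is small enough.

## Appendix A.

We prove Theorems 3.1 and 3.2 on the scale where the knots are the integers. Put

$$J=[0,k],\qquad E=[0,1]\cup[k-1,k],\qquad x_i=t_i/h,\qquad\delta=1/(nh),$$

$$(f,g)=\int_Jfg,\qquad\|f\|^2=(f,f),\qquad(f,g)_n=\delta\sum_{i=1}^nf(x_i)g(x_i).$$

Let $S$ be the span of $N_{-1},\ldots,N_{k+1}$, regarded as functions on the whole line. Every spline $\sum_{i\in Z}\theta_iN_i$, and in particular $K_y$, agrees on $J$ with a member of $S$.

**Lemma A.1.** For $f,g\in S$,

$$\max_J|f|\le C\|f\|,\qquad\sup_{R\setminus J}|f|\le C\max_E|f|, \tag{A.1}$$

$$|(f,g)_n-(f,g)|\le C\delta\,\|f\|\,\|g\|. \tag{A.2}$$

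*Proof.* All norms on the polynomials of a given degree on a unit cell are equivalent. This gives the first inequality. It also bounds the coefficients of $N_{-1},N_0,N_1$ in $f$ by $C\max_{[0,1]}|f|$, and no other term of $f$ contributes to the left of $0$. The right end is treated in the same way, which gives the second inequality.

For (A.2), let $u=fg$ and $F(x)=F_n(hx)/h$. By (3.1), $|x-F(x)|\le A\delta$ on $J$. Integration by parts, as in Koksma's inequality, gives

$$|(f,g)_n-(f,g)|=\Big|\int_J(x-F(x))\,u'(x)\,dx\Big|\le A\delta\int_J|u'|.$$

On each cell $u$ is a polynomial of degree at most six, so $\int_J|u'|\le C\int_J|u|\le C\|f\|\|g\|$. □

Choose $C_0$ so that $C\delta\le\frac12$ in (A.2). Then $\|f\|^2\le2(f,f)_n$ on $S$. The Gram matrices of $(\cdot,\cdot)_n$ and $(\cdot,\cdot)$ are $M_I(n)/h$ and $M_I/h$, and both are therefore positive definite. For $x\in J$, define $L_x,P_x\in S$ by

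$$(L_x,f)_n=f(x)=(P_x,f)\qquad\text{for all }f\in S. \tag{A.3}$$

Solving (A.3) in the B-spline basis shows that, for $x,y\in J$,

$$L_x(y)=hK_h^{LSS}(hx,hy),\qquad P_x(y)=hK_h^I(hx,hy).$$

Both are symmetric in $x$ and $y$. By (A.3) and (A.1),

$$\|L_x\|^2\le2(L_x,L_x)_n=2L_x(x)\le C\|L_x\|,$$

and likewise $\|P_x\|^2=P_x(x)\le C\|P_x\|$. Hence

$$\|L_x\|\le C,\qquad\|P_x\|\le C. \tag{A.4}$$

**Proof of Theorem 3.2.** By (A.3),

$$L_x(y)-P_y(x)=(L_x,P_y)-(L_x,P_y)_n.$$

By (A.2) and (A.4), this is at most $C\delta$ in absolute value. □

**Proof of Theorem 3.1.** Let $x,y\in J$ and $D(y)=\min(y,k-y)=d(hy)/h$. By (2.3) and (A.3),

$$L_x(y)-K_y(x)=(L_x,K_y)-(L_x,K_y)_n+\int_{R\setminus J}L_xK_y.$$

From (2.2) we have $\|K_y\|\le C$ and $\int_{R\setminus J}|K_y|\le C\rho^{D(y)}$. Lemma A.1 and (A.4) then give

$$|L_x(y)-K_y(x)|\le C\delta+C\rho^{D(y)}\max_E|L_x|. \tag{A.5}$$

The maximum is at most $C$ by (A.1) and (A.4). So for all $x,y\in J$,

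$$|L_x(y)-K_y(x)|\le C(\delta+\rho^{D(y)}). \tag{A.6}$$

It remains to gain the factor $\rho^{D(x)}$. If $z\in E$, then $|x-z|\ge D(x)-1$, and symmetry, (A.6) and (2.2) give

$$|L_x(z)|=|L_z(x)|\le|K_x(z)|+C(\delta+\rho^{D(x)})\le C(\delta+\rho^{D(x)}).$$

Inserting this in (A.5) yields the bound $C(\delta+\rho^{D(x)+D(y)})$. □

## Appendix B.

We keep the notation of Appendix A. In Theorem 4.1 every large $k$ occurs, and $\delta=o(\rho^k)=o(\rho^{2d(t)k})$. By Theorem 3.2 it is therefore enough to prove the two lower bounds for infinitely many $k$, with $K_h^I$ in place of $K_h^{LSS}$. Both $K_h^I$ and $K_h^R$ are unchanged by $(s,t)\mapsto(1-s,1-t)$, so we may assume $t\le\frac12$. Put $y=tk=d(t)/h$, and write

$$K_y=\sum_i\beta_iN_i,\qquad\beta_i=\sum_jb_{i-j}N_j(y),\qquad T=\int_{-\infty}^0K_y^2.$$

**Lemma B.1.** There is a $c>0$ such that $T\ge c\rho^{2y}$ for infinitely many $k$.

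*Proof.* By Dirichlet's approximation theorem, there is a sequence $k\to\infty$ along which $y=p+v$ with $p$ an integer and $v\to0$. When $y\ge2$, only positive $j$ contribute to $\beta_0$, so Lemma 2.1 gives

$$\beta_0=\sum_{\ell=1}^3c_\ell\,r_\ell^{\,p}\sum_jr_\ell^{\,j}N_j(v).$$

Since $N_0(0)=\frac23$ and $N_{\pm1}(0)=\frac16$, we obtain $r_1^{-p}\beta_0\to c_1(u_1+4)/6$. This limit is not zero, because $u_1>-3$. Equivalence of norms on the cell $[-1,0]$ bounds $T$ below by a positive multiple of $\beta_0^2$. □

**Proof of Theorem 4.1.** For the first bound we use the computation in the proof of Theorem 3.1 of Lubinsky (2009). By (A.3) and (2.3),

$$0\le\|P_y-K_y\|^2=P_y(y)-2K_y(y)+\int_JK_y^2\le P_y(y)-K_y(y)-T.$$

Thus $P_y(y)-K_y(y)\ge T$, and Lemma B.1 applies.

For the second bound, let $k\ge3$ and $f=\sum_{i\le1}\beta_iN_i$. This spline equals $K_y$ on $(-\infty,0]$ and vanishes on $[3,\infty)$. Also $|f|\le C\rho^y$, by Lemma 2.1. Evaluating $f(y)$ by (A.3) and by (2.3) gives

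$$\int_0^3P_yf=f(y)=T+\int_0^3K_yf.$$

Hence $T\le C\rho^y\max_{[0,3]}|P_y-K_y|$, and Lemma B.1 completes the proof. □

## References

1. de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.*, **30**, 765–771.

2. Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.*, **31**, 1600–1635.

3. Huang, S. Y. and Studden, W. J. (1992). An equivalent kernel method for least squares spline regression. Technical Report #92-09, Department of Statistics, Purdue University. (All statements attributed to [HS] refer to this report. We have not compared the version published in 1993.)

4. Lubinsky, D. S. (2009). A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.*, **170**, 915–939. (Numbering as in arXiv:math/0701307.)

5. Schoenberg, I. J. (1973). *Cardinal Spline Interpolation.* SIAM, Philadelphia.

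6. Schumaker, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

7. Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. *Biometrika*, **103**, 121–131. arXiv:1602.06318.

8. Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, **12**, 898–916.

9. Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.*, **26**, 1760–1782.
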